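\documentclass[11pt,leqno]{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{crl}[thm]{Corollary}
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\conv}{\operatorname{conv}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\area}{\operatorname{area}}
\newcommand{\rpd}{\operatorname{RPD}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cC}{\mathcal{C}}
\renewcommand\epsilon{\varepsilon}

\title{An Upper Bound Theorem for Random Polytope Descriptors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  We study how many vertices a polytope of fixed dimension $d$ can have if its $m$ facet normals are random and its right-hand side is arbitrary.
  With high probability the maximum is $m(\log\log m)^{\lfloor (d-3)/2\rfloor+o(1)}$, and for odd $d$ we determine it up to a constant factor.
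  So one random set of directions yields descriptors of almost linear size for all data sets at once, but from dimension five on linear size is impossible.
  In contrast, for any data set which does not depend on the directions, the expected number of vertices is $O(m)$.
\end{abstract}

\maketitle

\section{Introduction}

The purpose of this paper is to find out how complicated a polytope can be when its facet normals are random but the positions of its facets are not.
The question comes from the \emph{random polytope descriptors} of Joswig, Kaluba, and Ruff \cite{JKR}.
Such a descriptor summarizes a data set $X\subset\RR^d$ by $m$ linear inequalities, whose normals are drawn at random and whose right-hand sides are supplied by the data.
It should be flexible enough for real data, and yet it should be possible to list all its vertices.

In fixed dimension, $m$ inequalities can produce $\Theta(m^{\lfloor d/2\rfloor})$ vertices, and by McMullen's upper bound theorem \cite{McMullen} no more.
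In \cite{JKR} it is argued that a descriptor has only $\Theta(m)$ vertices if $X$ is a very large sample from a rotationally invariant distribution.
The descriptor is then close to a random polytope circumscribed about a ball, whose vertices were counted by Buchta, M\"uller, and Tichy \cite{BMT}; see also Newman \cite{Newman}.
However, the intended applications involve data without any symmetry, and even adversaries.

We drop all assumptions on the data.
The answer then depends on who moves first.
If $X$ is fixed before the directions are drawn, the expected number of vertices is $O(m)$.
If $X$ may be chosen afterwards, then with high probability the worst case is of order
\begin{equation}\label{eq:order}
  m\,(\log\log m)^{\lfloor (d-3)/2\rfloor} \enspace .
\end{equation}
This is exact up to a constant for odd $d$.
For even $d$ our upper bound carries an extra factor $(\log\log\log m)^3$.

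Dually, \eqref{eq:order} is the size of the largest regular triangulation of $m$ random points in $\RR^{d-1}$.
One such triangulation is well understood: Dwyer \cite{Dwyer} showed that the Delaunay triangulation of random points in a ball has linear expected size.
Being evenly spread does not suffice to control the others.
All triangulations of a cubical grid have linear size, for reasons of volume, but Erickson \cite{Erickson} found sets arbitrarily close to a grid in $\RR^3$ with regular triangulations of size $\Omega(m^{4/3})$.
Edelsbrunner, Preparata, and West \cite{EPW} asked how small the largest triangulation of a set in general position can be.
Brass \cite{Brass} obtained $O(m^{5/3})$ in $\RR^3$, and Aichholzer et al.\ \cite{AFHHU} proved a linear lower bound with a logarithmic second term.
For random points we know of no earlier superlinear lower bound, and of no earlier upper bound of the form $m(\log m)^{o(1)}$.

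Section~\ref{sec:offsets} states the main result, Theorem~\ref{thm:main}, and treats data which is independent of the directions.
Section~\ref{sec:upper} proves the upper bound.
The difficulty there is that one direction can be shared by a huge number of small normal cones.
We show that an adversary gains only a bounded number of shared directions per cone for each squaring of the scale, which explains the double logarithm.
Section~\ref{sec:lower} shows that this gain can be realized.
We end with some open questions.

\section{Directions, Offsets, and Vertices}
\label{sec:offsets}

\subsection{Polyhedra with prescribed normals}
Let $Y\subset\RR^d\setminus\{0\}$ be a set of $m$ \emph{directions}.
Each vector of \emph{offsets} $b\in\RR^Y$ defines a polyhedron
\[
  P(Y,b) \ := \ \{ v\in\RR^d \mid \langle v,y\rangle\leq b_y \text{ for all } y\in Y\} \enspace .
\]
If $Y$ is a uniform sample from the unit sphere $\Sph^{d-1}$, and $b_y$ is the $\ell$-th largest of the numbers $\langle x,y\rangle$ with $x\in X$, this is the descriptor $\rpd_{m,\ell}(X)$ of \cite{JKR}.
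We write $f_i$ for the number of $i$-dimensional faces.

\begin{dfn}
  The \emph{vertex capacity} of $Y$ is $M(Y):=\max_b f_0(P(Y,b))$.
\end{dfn}

The capacity is invariant under invertible linear maps and under rescaling individual directions by positive factors.
It does not decrease when directions are added, since these may be given huge offsets.
Further, a sufficiently small increase of the offsets does not decrease $f_0$.
Indeed, if $v$ is the unique maximizer of a linear function on $P(Y,b)$, then the optimal vertices of $P(Y,b')$ converge to $v$ as $b'\downarrow b$.
So $M(Y)$ is attained for generic offsets, and hence by a simple polyhedron.

\begin{thm}\label{thm:main}
  Let $d\geq3$ and $\omega:=\lfloor (d-3)/2\rfloor$.
  Fix a probability density on $\Sph^{d-1}$ which is bounded, and bounded away from zero on some nonempty open set.
  There are constants $c,C>0$ such that a set $Y$ of $m$ independent directions with this density satisfies
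  \[
    c \ \leq \ \frac{M(Y)}{m(\log\log m)^{\omega}} \ \leq \
    \begin{cases} C & \text{if $d$ is odd,}\\ C(\log\log\log m)^3 & \text{if $d$ is even,}\end{cases}
  \]
  with probability tending to one as $m\to\infty$.
  For large $m$ the same bounds hold for the expectation of $M(Y)$.
\end{thm}

The upper bounds will fail with probability $O(m^{-d})$ only.
As $M(Y)\leq m^d$, the claim about the expectation needs no separate proof.

\begin{crl}
  The bounds of Theorem~\ref{thm:main} hold for
  \begin{enumerate}
  \item the largest number of vertices of $\rpd_{m,\ell}(X)$, over all $X$ and $\ell$;
  \item the largest number of full-dimensional simplices in a regular triangulation of $m$ uniform random points in a fixed convex body in $\RR^{d-1}$.
  \end{enumerate}
\end{crl}
\begin{proof}
  By Wendel's theorem \cite{Wendel}, uniform directions span $\RR^d$ positively, except with exponentially small probability.
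  Then every nonempty $P(Y,b)$ is bounded, and it is the descriptor of its own vertex set for $\ell=1$.
  For (2), associate the direction $(x,1)$ with the point $x$.
  The maximal cells of the regular subdivision with heights $b$ correspond to the vertices of $P(Y,b)$.
\end{proof}

For instance, the largest regular triangulation of $m$ random points in the $4$-cube has $\Theta(m\log\log m)$ simplices.

Below, $c$ and $C$ are positive constants which depend only on $d$ and the density, and which may change from line to line.
In asymptotic statements $m$ is large.
We use four standard facts on a convex body $K\subset\RR^d$; see \cite{Schneider} for background.
\begin{itemize}
\item[(F1)] $K$ lies between an ellipsoid and its $d$-fold dilate (John's theorem).
\item[(F2)] If $o$ is the centroid of $K$, then $o-K\subseteq d(K-o)$.
\item[(F3)] Let $\Delta$ be a $d$-simplex and $\lambda\geq1$.
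  If replacing any one vertex by $x$ gives volume at most $\lambda\vol\Delta$, then the barycentric coordinates of $x$ lie in $[-\lambda,\lambda]$.
  Such points $x$ fill a volume of at most $C\lambda^d\vol\Delta$.
\item[(F4)] If $\pi\colon\RR^d\to\RR^2$ is linear and onto, and $A\subset\RR^2$ is measurable, then $\vol(K\cap\pi^{-1}A)\leq C\vol K\cdot\area A/\area\pi K$.
\end{itemize}
Here (F3) is Cramer's rule, and (F4) reduces to the case of a ball by (F1).

\subsection{Data independent of the directions}
The following bound holds for every data set and every threshold $\ell$.
It is not needed later.

\begin{thm}\label{thm:oblivious}
  Let $h\colon\Sph^{d-1}\to\RR$ be measurable, let $Y$ consist of $m$ independent uniform directions, and put $b_y=h(y)$.
  Then the expected number of vertices of $P(Y,b)$ is at most $2^{d+2}d\cdot d!\cdot m$.
  In particular, this holds for $\rpd_{m,\ell}(X)$ whenever $X$ and $\ell$ do not depend on $Y$.
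\end{thm}
\begin{proof}
  Add independent random numbers, uniform in $[0,\epsilon]$, to the offsets.
  By the semicontinuity of $f_0$ and Fatou's lemma it suffices to prove the bound for each $\epsilon>0$.
  Rescale each inequality by an independent factor so that $y_1,\dots,y_m$ become uniform in the centered ball of volume one.
  The inequalities are still i.i.d., and almost surely each vertex satisfies exactly $d$ of them with equality.
  Let $a_m$ be the expected number of vertices.
  Then $a_d=1$, and we may assume $m>d$.

  Let $I$ index the normals at a vertex.
  Call the vertex \emph{fat} if the determinant of these normals exceeds $\sigma:=(2^{d+1}dm)^{-1}$ in absolute value.
  The simplices $\conv(0,y_i : i\in I)$ lie in the ball and in distinct normal cones.
  So at most $d!/\sigma$ vertices are fat.

  For any other vertex choose $i\in I$ such that the parallelepiped spanned by the normals in $J=I\setminus\{i\}$ has the largest $(d{-}1)$-volume, say $\mu$.
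  Write $y_i=\sum_{j\in J}\lambda_jy_j+su$, where $u$ is a unit vector orthogonal to those normals.
  Maximality gives $|\lambda_j|\leq1$, and moreover $|s|\leq\sigma/\mu$.
  Thus $y_i$ lies in a set of volume $2^d\sigma$ determined by the normals in $J$.
  Now $J$ defines an edge, possibly unbounded, of the polyhedron obtained by deleting the $i$-th inequality.
  That polyhedron is independent of $y_i$, and its expected number of edges is at most $da_{m-1}$.
  Summing over $i$ gives
  \[
    a_m \ \leq \ d!/\sigma+m\,2^d\sigma\,d\,a_{m-1} \ = \ 2^{d+1}d\cdot d!\cdot m+\tfrac12a_{m-1} \enspace ,
  \]
  and the claim follows by induction.
\end{proof}

\begin{rem}
  The algorithm of Clarkson and Shor \cite{CS} intersects $m$ halfspaces in expected time $O(m\log m)$ if, for all $j$, a random choice of $j$ of them has an intersection of expected complexity $O(j)$.
  By Theorem~\ref{thm:oblivious} this applies to the descriptor of any fixed data set, with ties broken by perturbation.
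\end{rem}

\section{Cells, Boxes, and Classes}
\label{sec:upper}

This section proves the upper bounds in Theorem~\ref{thm:main}.
We add $m$ uniform directions to $Y$ and write $m$ for the new total.
By Wendel's theorem it then suffices to consider simple polytopes $P(Y,b)$.

Put $q:=(6(d+1))^d$.
Let $\beta$ bound the densities relative to the uniform distribution, and let $V^*$ be the least power of $q$ with $V^*\geq\beta m$.
Let $B$ be the centered ball of volume $V^*$.
We multiply each direction by an independent factor, distributed like the norm of a uniform point of $B$.
The directions are now independent points of $B$ with densities at most $1/m$.
So the expected number of $j$-tuples of distinct directions in a set $A\subset(\RR^d)^j$ is at most $\vol A$.
The numbers $1,q,q^2,\dots,V^*$ are called \emph{scales}.

\subsection{Approximate normal cones}
Let $P$ be any polytope, with support function $h$.
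For $v\in P$ and a \emph{height} $H\geq0$ we define the \emph{section}
\[
  S(v,H) \ := \ \{x\in B \mid h(x)-\langle v,x\rangle\leq H\} \enspace .
\]
It is convex and contains the origin, and $S(v,0)$ is the normal cone at $v$, intersected with $B$.
For $\lambda\geq1$ we have $S(v,\lambda H)\subseteq\lambda S(v,H)$, whence
\begin{equation}\label{eq:growth}
  \vol S(v,\lambda H) \ \leq \ \lambda^d\vol S(v,H) \enspace .
\end{equation}
The volume is continuous in $H$, by \eqref{eq:growth} for $H>0$ and by monotone convergence at $H=0$.
For large $H$ all sections equal $B$.

A point is \emph{$\delta$-deep} in a convex body $K$ with centroid $o$ if it lies in $\delta o+(1-\delta)K$.
By (F2), an affine function $\varphi$ which is nonnegative on $K$ satisfies $\max_K\varphi\leq(d+1)\varphi(o)\leq(d+1)\varphi(x)/\delta$ for each $\delta$-deep point $x$.

The next lemma is modelled on the economic cap covering of B\'ar\'any and Larman \cite{BL}, and on the covering lemmas for sections of convex functions by Caffarelli and Guti\'errez \cite{CG}.
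It needs no doubling condition.

\begin{lmm}\label{lem:cover}
  For each scale $V$ there is a finite family $\cC_V$ of sections, called \emph{cells}, with the following properties.
  \begin{enumerate}
  \item Each cell has volume between $V/q$ and $V$, and each section of volume at most $V/q$ lies in a cell.
  \item The cells contain pairwise disjoint sets of volume $cV$.
    So a set $A$ contains at most $C\vol A/V$ cells, and $|\cC_V|\leq Cm/V$.
  \item No point is $\delta$-deep in more than $C\delta^{-d}$ cells.
  \end{enumerate}
\end{lmm}
\begin{proof}
  Suppose that $H'\leq2H$ and that $S(v,H)$ contains a $\delta$-deep point $x$ of $S(v',H')$.
  On $S(v',H')$ the affine function $\varphi=\langle v'-v,\cdot\rangle+H'$ satisfies $\varphi\geq h-\langle v,\cdot\rangle\geq0$.
  Moreover, $\varphi(x)\leq h(x)-\langle v,x\rangle+H'\leq3H$.
  Therefore
  \begin{equation}\label{eq:engulf}
    S(v',H') \ \subseteq \ S\bigl(v,\,3(d+1)H/\delta\bigr) \enspace .
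  \end{equation}

  We take $\cC_{V^*}=\{B\}$.
  For $V<V^*$ consider the sections of volume exactly $V/q$; their heights are bounded.
  The \emph{core} of such a section is its set of $\frac12$-deep points, which has volume $2^{-d}V/q$.
  Choose sections one by one.
  In each step, among those whose core misses all earlier cores, take one whose height is at least half the supremum.
  The process stops for lack of volume.
  For each chosen $S(v,H)$ put $S(v,6(d+1)H)$ into $\cC_V$.
  This gives (2), and \eqref{eq:growth} gives the volume bounds.

  A section of volume at most $V/q$ lies in some $S(v',H')$ of volume exactly $V/q$.
  The first chosen section $S(v,H)$ whose core meets the core of $S(v',H')$ has $H'\leq2H$.
  Now \eqref{eq:engulf} proves (1).
  Finally, among the cells in which a given point is $\delta$-deep take one of largest height.
  By \eqref{eq:engulf} and \eqref{eq:growth} they all lie in a set of volume $C\delta^{-d}V$, and so (2) implies (3).
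\end{proof}

\subsection{A tree of boxes}
The cells depend on $P$, which is chosen after $Y$.
We therefore enclose them in sets which are fixed in advance.

By (F1) there is a constant $\kappa$ such that each convex body $K$ lies in the interior of a parallelepiped of volume $\kappa\vol K$.
A parallelepiped of volume $\kappa V$ is a \emph{box of scale $V$}.
Let $E$ be such a box, with $V>1$.
The convex bodies of volume $V/q$ in $E$ form a compact set in the Hausdorff metric.
So there are finitely many boxes of scale $V/q$, the \emph{children} of $E$, such that each convex subset of $E$ of volume at most $V/q$ lies in one of them.
By affine invariance their number $D$ depends only on $d$.
Starting from a box of scale $V^*$ around $B$ we obtain a rooted tree.
From now on a box is a node of this tree.
A box of scale $V$ has at most $V^C$ proper descendants.

For each polytope $P$ we fix families $\cC_V$, and for each cell in $\cC_{V/q}$ we fix a \emph{parent} in $\cC_V$ which contains it.
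From the top down, we assign to each $S\in\cC_V$ a box $E(S)\supseteq S$ of scale $V$, in such a way that children go to children.

The number of boxes is a large power of $m$, but the boxes used by a single polytope form a small subtree.
This permits a union bound of the kind used for greedy lattice animals by Cox, Gandolfi, Griffin, and Kesten \cite{CGGK}.

\begin{lmm}\label{lem:animal}
  There is a constant $C_1\geq1$ with the following property.
  Let $W\leq V$ be scales, let $E$ be a box of scale $V$, and let $1\leq j\leq V$.
  Suppose that for each box of scale $W$ certain finite subsets of $\RR^d$ are declared to be its \emph{patterns}, and that the expected number of its patterns contained in $Y$ is at most $\epsilon$.
  Then, except with probability $((2V/j)^{C_1}\epsilon)^j$, the following holds for all $P$ and all $K\in\cC_V$ with $E(K)=E$.
  There are no $j$ pairwise disjoint subsets of $Y$, each of which is a pattern of $E(S)$ for some descendant $S\in\cC_W$ of $K$.
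\end{lmm}
\begin{proof}
  Let $S_1,\dots,S_j\in\cC_W$ be descendants of $K$, not necessarily distinct.
  The cell $K$ has at most $CV/W'$ descendants of any scale $W'$.
  So the paths from $E$ to $E(S_1),\dots,E(S_j)$ form a subtree with at most
  \[
    \sum_{W'\leq V}\min(j,\,CV/W') \ \leq \ Cj\log(2V/j)
  \]
  nodes.
  A subtree rooted at $E$ is encoded by $D$ bits per node, which say which children are present.
  Its leaves can be given positive multiplicities with sum $j$ in at most $2^j$ ways.
  Hence all polytopes together give rise to at most $(2V/j)^{C_1j}$ multisets $\{E(S_1),\dots,E(S_j)\}$.
  For each of them the expected number of $j$-tuples of disjoint patterns is at most $\epsilon^j$, by independence.
\end{proof}

We also need to describe the boundary of a cell with few bits.
For a positive integer $n$ we may cut a box into $n^d$ congruent \emph{tiles}.

\begin{lmm}\label{lem:shell}
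  Let $K$ be a cell and $\delta=1/n$.
  Let $U$ be the union of those tiles of $E(K)$ which contain a point of $K$ that is not $\delta$-deep.
  If a convex body $A$ contains a $\sqrt\delta$-deep point of $K$, then $\vol(A\cap U)\leq C\sqrt\delta\vol A$.
\end{lmm}
\begin{proof}
  Choose affine coordinates in which $E(K)$ is a unit cube and the centroid of $K$ is the origin.
  Then $\vol K\geq c$, so by (F1) and (F2) the cell contains a centered ball of radius $c$.
  Hence its gauge function $\|\cdot\|_K$ is $C$-Lipschitz.
  On $U$ it therefore differs from $1$ by at most $C_2\delta$, for a constant $C_2$.
  We may assume that $\lambda:=3C_2\sqrt\delta<1$.
  Shrink the convex set $A'=\{x\in A\mid \|x\|_K\leq1+C_2\delta\}$ towards the deep point by the factor $1-\lambda$.
  The result lies in $A'$, and it misses $U$, because the gauge on it is at most
  \[
    (1-\lambda)(1+C_2\delta)+\lambda(1-\sqrt\delta) \ \leq \ 1-2C_2\delta \enspace .
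  \]
  Thus $\vol(A\cap U)=\vol(A'\cap U)\leq(1-(1-\lambda)^d)\vol A'\leq d\lambda\vol A$.
\end{proof}

\subsection{Sorting the directions into classes}
Put $\alpha:=1/(2d(d+1))$ and $\eta:=\alpha/(10d)$, and let $t$ be a large integer constant.
Cut each box $E$ of scale $V$ into $s=n^d$ tiles, where $n=\lfloor V^\alpha\rfloor$.
We declare two kinds of sets to be patterns of $E$:
\begin{itemize}
\item[(P1)] sets of $t$ points in $E$ whose convex hull has volume at most $V^{-\eta}$;
\item[(P2)] unions of $s$ disjoint $t$-sets $T_1,\dots,T_s$, for which there are a union $U$ of tiles and descendants $E_1,\dots,E_s$ of $E$, not necessarily distinct, with $T_i\subset U\cap E_i$ and $\vol(U\cap E_i)\leq V^{-\eta}$ for all $i$.
\end{itemize}
In (P1), a largest simplex confines the remaining points to a set of volume $CV^{-\eta}$, by (F3).
In (P2) there are $2^s$ choices for $U$ and $V^C$ for each $E_i$.
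So the expected number of patterns of $E$ in $Y$ is at most
\[
  (\kappa V)^{d+1}(CV^{-\eta})^{t-d-1}+(2V^{C-\eta t})^s \enspace ,
\]
where $C$ does not depend on $t$.
We fix first $t$ and then a large constant scale $V_0$ such that, for all $V\geq V_0$, this is at most $V^{-8(C_1+d+1)}$ and $st\leq V$.

Let $V_k:=V_0^{2^k}$, and let $L$ be the least index with $V_L^6>2m$.
Then $V_L\leq V^*$ and $L\leq C\log\log m$.
For $0\leq k\leq L$ we apply Lemma~\ref{lem:animal} to the root box and the patterns of scale $V_k$, with $j=\lceil mV_k^{-7}\rceil$.
As $2V^*/j\leq V_k^8$, the failure probability is at most $V_k^{-8(d+1)j}$.
This is at most $m^{-d-1}$, because $V_k^j\geq\max(V_k,j)\geq m^{1/8}$.
From now on we assume that none of these $L+1$ failures occurs.

Given $P$, the \emph{multiplicity} of a direction is the number of cells in $\cC_1$ which contain it.
Take a maximal family of disjoint subsets of $Y$ which are patterns of boxes $E(K)$ with $K\in\cC_{V_k}$.
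Let $Z_k$ be its union, together with the $\lfloor mV_k^{-6}\rfloor$ directions of largest multiplicity.
Then $|Z_k|\leq2mV_k^{-6}$; in particular, $Z_L$ is empty.

\begin{dfn}
  The \emph{class} of a direction $y$ is the least $k$ with $y\notin Z_k$.
  We write $Y_k$ for the set of directions of class $k$.
\end{dfn}

By maximality, $Y_k$ contains no pattern of $E(K)$ for any $K\in\cC_{V_k}$.
For $k\geq1$ the class is also sparse: $|Y_k|\leq|Z_{k-1}|\leq2mV_k^{-3}$.
These two properties force a typical small cell to contain only boundedly many directions of each class.

\begin{prp}\label{prp:moments}
  Let $0\leq k\leq L$, and let $W\leq V_k^\eta$ be a scale.
  At most $CmV_k^{-\alpha/2}$ cells in $\cC_W$ contain $2t$ or more directions of class $k$, and
  \begin{equation}\label{eq:moments}
    \sum_{S\in\cC_W}|S\cap Y_k|^{2d} \ \leq \ Cm/W \enspace .
  \end{equation}
\end{prp}
\begin{proof}
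  Write $V=V_k$ and $\delta=1/n$, with $n$ and $s$ as above.
  Each $S\in\cC_W$ has an ancestor $K\in\cC_V$, and $S$ can be sliced into $\lceil WV^\eta\rceil$ convex pieces of volume at most $V^{-\eta}$.
  The absence of (P1) gives
  \begin{equation}\label{eq:crude}
    |S\cap Y_k| \ \leq \ 2tV^{2\eta} \enspace .
  \end{equation}
  This settles the case $k=0$, where $V$ is a constant.
  Let $k\geq1$, and call $S$ \emph{crowded} if $|S\cap Y_k|\geq2t$.
  We count the crowded cells in three steps.

  First, by Lemma~\ref{lem:cover}(3), at most $C\delta^{-d}|Y_k|\leq CmV^{-2}$ cells $K\in\cC_V$ have a $\delta$-deep point in $Y_k$.
  Together they have at most $Cm/V$ descendants in $\cC_W$.

  Second, call a descendant $S\in\cC_W$ of $K$ \emph{inner} if it contains a $\sqrt\delta$-deep point of $K$.
  The other descendants lie in a subset of $K$ of volume at most $d\sqrt\delta V$.
  Their total number, over all $K$, is at most $C\sqrt\delta m\leq CmV^{-\alpha/2}$.

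  Third, fix $K\in\cC_V$ without a $\delta$-deep point in $Y_k$.
  Then $K\cap Y_k$ lies in the set $U$ of Lemma~\ref{lem:shell}.
  Each inner descendant $S$ satisfies
  \[
    \vol(U\cap E(S)) \ \leq \ CV^{-\alpha/2}W \ \leq \ V^{-\eta} \enspace ,
  \]
  as $V_0$ is large.
  Take a maximal family of disjoint $t$-subsets of $Y_k$, each contained in some inner descendant, and let $T$ be its union.
  The absence of (P2) gives $|T|<st$.
  An inner descendant has fewer than $t$ points in $Y_k\setminus T$.
  So a crowded one contains $t$ points of $T$.
  By the absence of (P1) and by (F3), it contains a simplex $\Delta$ with vertices in $T$ and $\vol\Delta\geq cV^{-\eta}$.
  Again by (F3), all cells in $\cC_W$ which contain $\Delta$ lie in one set of volume at most $C(W/\vol\Delta)^d\vol\Delta\leq CV^{2d\eta}$.
  Hence $K$ has at most
  \[
    C(st)^{d+1}V^{2d\eta} \ \leq \ CV^{1/2+\alpha/5}
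  \]
  crowded inner descendants.
  There are at most $Cm/V$ cells $K$, and the first claim follows.

  By \eqref{eq:crude} the crowded cells contribute at most $CmV^{-\alpha/2+4d\eta}\leq CmV^{-\eta}\leq Cm/W$ to \eqref{eq:moments}.
  The others contribute at most $(2t)^{2d}|\cC_W|\leq Cm/W$.
\end{proof}

\subsection{Counting faces}
Now let $P=P(Y,b)$ be a simple polytope.
A face of codimension $p$ lies in exactly $p$ facets.
Their directions are the \emph{normals} of the face, and they determine it.
Let $W_k$ be the largest scale not exceeding $V_k^\eta$.

\begin{crl}\label{cor:faces}
  Let $1\leq p\leq d-1$ and $0\leq k\leq L$.
  At most $CmL^{p-1}/W_k$ faces of codimension $p$ have all their normals of class at least $k$.
\end{crl}
\begin{proof}
  Let $v$ be a relatively interior point of such a face.
  Its normals lie in $S(v,0)$, which has volume zero and so lies in a cell of every scale.
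  The number of faces whose normals have the classes $k_1\leq\dots\leq k_p$ is therefore at most
  \[
    \sum_{S\in\cC_{W_{k_1}}}\ \prod_{i=1}^p|S\cap Y_{k_i}| \ \leq \ Cm/W_{k_1} \enspace ,
  \]
  by H\"older's inequality and \eqref{eq:moments}.
  There are at most $(L+1)^{p-1}$ choices for $k_2,\dots,k_p$, and $\sum_{k_1\geq k}1/W_{k_1}\leq C/W_k$.
\end{proof}

We pass to vertices as in Seidel's proof \cite{Seidel} of the asymptotic upper bound theorem.
For a generic linear function, each vertex has $\lceil d/2\rceil$ ascending or $\lceil d/2\rceil$ descending edges.
So it is the lowest or the highest vertex of a face of that dimension.
Corollary~\ref{cor:faces} yields
\[
  f_0(P) \ \leq \ 2f_{\lceil d/2\rceil}(P) \ \leq \ CmL^{\lfloor d/2\rfloor-1} \enspace .
\]
For odd $d$ the exponent equals $\omega$, and this proves the upper bound in Theorem~\ref{thm:main}.

\subsection{Even dimensions}
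For even $d\geq4$ we have to save almost a full factor of $L$.
Let $k_0$ be the least index with $V_{k_0}^\eta\geq\log m$; then $k_0\leq C\log\log\log m$.
Directions of class less than $k_0$ are called \emph{low}.
We record two facts.

The multiplicities add up to at most $CmL$, by \eqref{eq:moments}.
So a direction outside $Z_k$ has multiplicity at most $CLV_k^6$.
Consequently, for $k\geq k_0$,
\begin{equation}\label{eq:mult}
  \text{directions of class at most $k$ have multiplicity at most $V_k^7$.}
\end{equation}
Further, descending the tree shows that each convex set $A\subseteq B$ lies in a box of volume at most $C(\vol A+1)$.
There are only $m^C$ boxes.
By Chernoff's bound we may thus assume, at a cost of $m^{-d}$ in probability, that
\begin{equation}\label{eq:chernoff}
  |A\cap Y| \ \leq \ C(\vol A+\log m) \qquad\text{for all convex $A$.}
\end{equation}

Let $\gamma$ be a large integer constant.
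A cell in $\cC_1$ is \emph{$k$-exceptional} if it contains a direction of class $k$ as well as all normals of some vertex, two of which are low while the other $d-2$ have class at least $k+\gamma$.
Such a cell tends to be a thin wedge around the span of those $d-2$ normals, and a sparse class cannot meet many thin wedges.
The next lemma makes this precise.

\begin{lmm}\label{lem:exceptional}
  Except with probability $m^{-d}$, for all $P$ and all $k$ with $k_0+\gamma\leq k\leq L-\gamma$, at most $CL^{2d}mV_k^{-c}$ cells are $k$-exceptional.
\end{lmm}
\begin{proof}
  Write $V=V_k$, $W=W_{k+\gamma}$, and $R=V^{1/(16d)}$.
  For large $\gamma$ we have $W\geq V^{10}$.
  For $K\in\cC_W$ let $N_K=|K\cap Y_k|$.
  Let $n_K$ count the $(d{-}2)$-sets $\tau\subseteq K\cap Y$ all of whose members have class at least $k+\gamma$.
  We claim that
  \begin{equation}\label{eq:sums}
    \sum_Kn_K^2 \ \leq \ CL^{2d}m/W \qquad\text{and}\qquad \sum_KN_K \ \leq \ CmV^{-1/(2d)} \enspace .
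  \end{equation}
  The first bound follows from \eqref{eq:moments} and Minkowski's inequality.
  For the second let $\delta=1/\lfloor V^{1/d}\rfloor$.
  The $\delta$-deep points contribute at most $C\delta^{-d}|Y_k|\leq CmV^{-2}$.
  By Lemma~\ref{lem:shell} with $A=E(K)$, the other points of $K$ lie in tiles of total volume at most $C\sqrt\delta W$.
  Each tile has volume at least $W/V\geq\log m$.
  So by \eqref{eq:chernoff} these tiles contain at most $C\sqrt\delta W$ directions, and \eqref{eq:sums} follows.

  Fix $K$ and one of the $n_K$ sets $\tau$.
  We count those $k$-exceptional descendants $S$ of $K$ whose vertex has the normals $\tau\cup\{y,y'\}$, for some low $y,y'$.
  Let $\pi\colon\RR^d\to\RR^2$ be linear with kernel spanned by $\tau$.
  Since $0\in K$, by (F1) we may assume that $\pi K$ lies in the unit disc and has area at least $c$.
  Call $S$ \emph{thin} if $\area\pi S\leq R^2/W$, and \emph{thick} otherwise.

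  \emph{Thin cells.}
  Let $z\in K\cap Y_k$ and $\rho=\|\pi z\|$.
  A thin cell containing $z$ also contains $0$.
  So it projects to within distance $2R^2/(W\rho)$ of the line through $0$ and $\pi z$.
  By (F4) and Lemma~\ref{lem:cover}(2) there are at most $CR^2/\rho$ such cells.
  Order the points of $K\cap Y_k$ by increasing $\rho$.
  By (F4) and \eqref{eq:chernoff} the $i$-th point satisfies $i\leq C(W\rho^2+\log m)$.
  Hence $\rho\geq c\sqrt{i/W}$ for all but the first $C\log m$ points, and for those we use \eqref{eq:mult}.
  The number of thin cells to be counted is therefore at most
  \begin{equation}\label{eq:thin}
    CV^8+CR^2\sqrt{WN_K} \enspace .
  \end{equation}

  \emph{Thick cells.}
  The face with normals $\tau$ is a polygon.
  The triangles $\conv(0,\pi y,\pi y')$ lie in the unit disc and in distinct normal cones of that polygon.
  So at most $CW/R$ of them have area exceeding $R/W$.
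  For each of the others, a thick cell $S\supset\{y,y'\}$ satisfies
  \begin{equation}\label{eq:flat}
    \area\conv(0,\pi y,\pi y') \ \leq \ \area(\pi E)/R \enspace , \qquad\text{where } E=E(S) \enspace .
  \end{equation}
  This condition depends on $\tau$, but not on the normalization of $\pi$.

  Condition on the directions in $\tau$, whose indices we fix in advance.
  For a box $E\ni0$ of scale one, declare the pairs in $E$ satisfying \eqref{eq:flat} to be its patterns; other boxes get none.
  Normalize $\pi E$ as we did $\pi K$.
  By (F4) the other directions in $E$ then project to the unit disc with intensity at most $C$.
  So the expected number of patterns is at most $C\int_{\|u\|\leq1}(R\|u\|)^{-1}\,\mathrm{d}u\leq C/R$.
  Apply Lemma~\ref{lem:animal} to $Y\setminus\tau$ and a box of scale $W$, with $j=\lceil WR^{-1/(2C_1)}\rceil$.
  The failure probability is at most $(CR^{-1/2})^j\leq2^{-j}$.
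  As $j\geq(\log m)^9$, a union bound over all $k$, all boxes and all $\tau$ costs less than $m^{-d}$.

  So a maximal family of disjoint patterns consisting of low directions, taken in the boxes of the descendants of $K$, covers fewer than $2j$ directions.
  It meets all such patterns.
  By \eqref{eq:mult} the number of thick cells to be counted is at most
  \begin{equation}\label{eq:thick}
    V_{k_0}^7\,(CW/R+2j) \ \leq \ CV_{k_0}^7WR^{-1/(2C_1)} \enspace .
  \end{equation}

  Finally, multiply \eqref{eq:thin} and \eqref{eq:thick} by $n_K$ and sum over $K$.
  By \eqref{eq:sums} and the Cauchy--Schwarz inequality the total is at most
  \[
    CL^{2d}m\,\bigl(V^{-2}+R^2V^{-1/(4d)}+V_{k_0}^7R^{-1/(2C_1)}\bigr) \enspace .
  \]
  Since $V_{k_0}\leq V^{2^{-\gamma}}$, each of the three terms is at most $V^{-c}$ if $\gamma$ is large.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main} for even $d$]
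  A vertex with at most one low normal lies on an edge without low normals.
  By Corollary~\ref{cor:faces} there are at most $CmL^{d-2}/\log m$ such vertices.
  At most $qV^*\leq Cm$ vertices $v$ have $\vol S(v,0)>1/q$.
  Each remaining vertex has at least two low normals, and all its normals lie in one cell $S\in\cC_1$, to which we charge it.

  Call $S$ \emph{bad} if it is $k$-exceptional for some $k\geq k_0+\gamma$, or if it contains $2t$ directions of one class $k\geq k_0$.
  By Lemma~\ref{lem:exceptional} and Proposition~\ref{prp:moments} at most $m(\log m)^{-c}$ cells are bad.
  Moreover, \eqref{eq:moments} gives $\sum_{S\in\cC_1}|S\cap Y|^{2d}\leq CmL^{2d}$.
  So, by Cauchy--Schwarz, the bad cells are charged at most $\sum_{S\text{ bad}}|S\cap Y|^d=o(m)$ vertices.

  Suppose that $S$ is not bad.
  Let $k$ be the least class present in $S$ with $k\geq k_0+\gamma$, and put $k=\infty$ if there is none.
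  Let $A_S$ be the set of directions in $S$ of class less than $k+\gamma$.
  All but at most $4\gamma t$ of them are low.
  Since $S$ is not $k$-exceptional, each vertex charged to $S$ has three normals in $A_S$.
  Fix these three.
  Their equations, together with the inequalities for $S\cap Y$, define a polyhedron of dimension at most $d-3$.
  By the upper bound theorem it has at most $C|S\cap Y|^\omega$ vertices.
  H\"older's inequality and \eqref{eq:moments} bound the total charge by
  \[
    C\sum_S|A_S|^3\,|S\cap Y|^\omega \ \leq \ Cm\,k_0^3\,L^\omega \enspace . \qedhere
  \]
\end{proof}

\section{Descriptors with Many Vertices}
\label{sec:lower}

It remains to prove the lower bound in Theorem~\ref{thm:main}.
This section is independent of the previous one, and $Y$ is again the original sample.
If all offsets are generic and close to one, then each inequality defines a facet, and so $M(Y)\geq m/d$.
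This settles $d\leq4$.
From now on let $r:=d-3\geq2$.
We will find offsets for which $cm$ faces of dimension $r$ resemble dual cyclic polytopes with about $\log\log m$ facets each.

After a linear transformation the density is bounded away from zero on all directions in the cone $\Gamma=\{y\mid |y_i|\leq2y_1 \text{ for all } i\}$.
We rescale each direction with $y_{r+1}>0$ to the form $(\xi,1,x)$, with a \emph{mark} $\xi\in\RR^r$ and a \emph{site} $x\in\RR^2$.
For $x\in[0,1]^2$ and $(\xi,1,x)\in\Gamma$ the density of $(\xi,x)$ is at least $c\|\xi\|^{-d}$.
A point of $\RR^d$ is read as a pair $(\theta,a)$, where $\theta\in\RR^r$ and $a$ is an affine function on the plane.
The inequalities become
\begin{equation}\label{eq:ineq}
  \langle\xi,\theta\rangle+a(x) \ \leq \ b_y \enspace .
\end{equation}

\subsection{A model face}
Let $A:=8d+1$ and $N:=\lfloor\log\log m/(2\log A)\rfloor$.
For $1\leq k\leq N$ put $s_k=k/N$ and $g_k=(1,s_k,\dots,s_k^{r-1})$.
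The next lemma is a quantitative form of Gale's evenness condition \cite[Theorem~0.7]{Ziegler}.

\begin{lmm}\label{lem:model}
  Perturb all coefficients and right-hand sides of the system $\langle g_k,\theta\rangle\leq s_k^r$, $1\leq k\leq N$, by at most $N^{-3r^2}$.
  For large $N$ the resulting polyhedron has at least $cN^{\lfloor r/2\rfloor}$ vertices of norm at most $2^{r+1}$.
\end{lmm}
\begin{proof}
  Let $J\subset\{1,\dots,N\}$ consist of $\lfloor r/2\rfloor$ pairs $\{2i,2i+1\}$ and, if $r$ is odd, the index $1$.
  There are at least $cN^{\lfloor r/2\rfloor}$ such sets.
  Define $\theta$ by
  \[
    s^r-\langle(1,s,\dots,s^{r-1}),\theta\rangle \ = \ \prod_{k\in J}(s-s_k) \enspace .
  \]
  Then $\|\theta\|\leq2^r$, the inequalities in $J$ are tight, and all others have slack at least $N^{-r}$.
  The Vandermonde matrix of $J$ has entries in $[0,1]$ and determinant at least $N^{-r^2}$.
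  So the perturbation moves the solution of these $r$ equations by at most $CN^{-2r^2}$, and the other inequalities remain strict.
\end{proof}

\subsection{Nested sectors}
Put $w_k:=m^{1/A^{k-1}}$ for $1\leq k\leq N+1$, and $w_{N+2}:=1$.
Note that $w_{N+1}\geq\exp(\sqrt{\log m})$.
Split $Y$ into $N$ groups of size $\lfloor m/(2N)\rfloor$ and a last group of size at least $m/2$.
We build a rooted tree of convex polygons, called \emph{regions}.
Those of level $k$ will have area between $cw_k/m$ and $Cw_k/m$.
The root is $[0,1]^2$ and has level one; the leaves have level $N+2$.

Let $K$ be a region of level $k\leq N+1$.
By (F1) there are affine coordinates in which $K$ lies between the centered discs of radii $1$ and $2$.
We pick an \emph{apex} $x_K$ in the centered disc of radius $1/2$.
For $k=N+1$ any point will do.
For $k\leq N$ we select a direction of the $k$-th group with site in that disc and mark in $w_{k+1}^8g_k+[0,1]^r$, and we let $x_K$ be its site.
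Such directions lie in $\Gamma$, and $K$ depends on earlier groups only.
So the conditional expected number of candidates is at least
\[
  c\,\frac mN\cdot\frac{w_k}m\cdot w_{k+1}^{-8d} \ = \ \frac{c\,w_{k+1}}N \ \geq \ (\log m)^2 \enspace .
\]
There are at most $Cm$ regions, and so with high probability all selections succeed.

In the same coordinates let $u_1,\dots,u_n$ be equally spaced unit vectors, where $n=\lceil m\area(K)/w_{k+1}\rceil$; areas always refer to the original coordinates.
Then $c\sqrt{w_k}\leq n\leq Cw_k$.
The functions $\varphi_i(x)=\langle u_i,x-x_K\rangle$ are bounded by $3$ on $K$.
We define the \emph{sectors} $\tilde K_i$ and the \emph{children} $K_i$ of $K$ by
\begin{align*}
  \tilde K_i \ &:= \ \{x\in K\mid\varphi_i(x)\geq\varphi_j(x)\text{ for all }j\neq i\} \enspace ,\\
  K_i \ &:= \ \{x\in K\mid\varphi_i(x)\geq\varphi_j(x)+n^{-3}\text{ for all }j\neq i\} \enspace .
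\end{align*}
Each sector has area $w_{k+1}/m$ up to an absolute constant factor, so the constants do not deteriorate from level to level.
The child arises by moving the two bounding lines of the sector inwards by $O(n^{-2})$.
This removes a fraction $O(1/n)$ of the sector.
Summed over all levels these fractions tend to zero.
Hence there are at least $cm$ leaves, and they are pairwise disjoint.

A leaf is \emph{good} if the last group contains three directions with marks in $[1,2]^r$ whose sites lie in the leaf and span a triangle of area at least $c/m$.
For this it suffices that the sites hit three suitable small discs, in coordinates as above.
So each leaf is good with probability at least $c$.
Changing one direction of the last group changes the number of good leaves by at most two.
By McDiarmid's bounded differences inequality \cite{McDiarmid}, with high probability at least $cm$ leaves are good.
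We select three such directions for each good leaf.

\subsection{Choosing the offsets}
We attach affine functions to the regions.
The root gets the zero function, and the children of a region $K$ of level $k$ get
\[
  a_{K_i} \ := \ a_K+w_k^6\,\varphi_i \enspace .
\]
The direction selected for a region $K$ of level $k\leq N$ receives the offset $a_K(x_K)+w_{k+1}^8s_k^r$.
A direction with site $x$ which was selected for a leaf $\Lambda$ receives the offset $a_\Lambda(x)$.
All other directions are discarded, which cannot increase the vertex capacity.

\begin{prp}\label{prp:lower}
  For each good leaf $\Lambda$, the resulting polyhedron has at least $cN^{\lfloor r/2\rfloor}$ vertices at which the three inequalities of $\Lambda$ are tight and those of all other leaves are strict.
\end{prp}
\begin{proof}
  Let $G'\subseteq G$ be planar convex bodies.
  Applying (F3) to a largest triangle in $G'$ shows that every affine function $\psi$ satisfies
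  \begin{equation}\label{eq:extrapolate}
    \max_G|\psi| \ \leq \ C\,\frac{\area G}{\area G'}\,\max_{G'}|\psi| \enspace .
  \end{equation}
  Let $K$ have level $k$, and let $K'$ be its child $K_i$ or a descendant of that child.
  Then $a_{K'}-a_{K_i}$ is a sum of terms $w_l^6\varphi$ with distinct $l>k$.
  Here each $\varphi$ is bounded by $3$ on a region inside $K_i$, whose area is at least $c/m$.
  So \eqref{eq:extrapolate} gives
  \begin{equation}\label{eq:tail}
    |a_{K'}-a_{K_i}| \ \leq \
    \begin{cases} Cw_{k+1}^7 & \text{on $\tilde K_i$,}\\ Cw_kw_{k+1}^6\leq Cw_k^2 & \text{on $K$.}\end{cases}
  \end{equation}

  For $\theta\in\RR^r$ let $\psi_\theta$ be the affine function with $\psi_\theta(x)=\langle\xi,\theta\rangle$ for the three directions $(\xi,1,x)$ of $\Lambda$.
  It depends linearly on $\theta$.
  Their inequalities are tight precisely at the points $(\theta,a_\Lambda-\psi_\theta)$.
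  If $\Lambda\subseteq K_i$, then \eqref{eq:extrapolate} shows that
  \begin{equation}\label{eq:psi}
    |\psi_\theta|\leq Cw_{k+1}\|\theta\| \ \text{ on $\tilde K_i$} \qquad\text{and}\qquad |\psi_\theta|\leq Cw_k\|\theta\| \ \text{ on $K$.}
  \end{equation}
  We substitute $a=a_\Lambda-\psi_\theta$ into the other inequalities \eqref{eq:ineq}.

  First consider the direction selected for the ancestor $K$ of $\Lambda$ of level $k\leq N$, where $\Lambda\subseteq K_i$.
  Since $\varphi_i(x_K)=0$, its inequality reads
  \[
    \langle\xi,\theta\rangle-\psi_\theta(x_K) \ \leq \ w_{k+1}^8s_k^r+a_{K_i}(x_K)-a_\Lambda(x_K) \enspace .
  \]
  The apex lies in $\tilde K_i$.
  So, after division by $w_{k+1}^8$, the estimates \eqref{eq:tail} and \eqref{eq:psi} show that this is the inequality $\langle g_k,\theta\rangle\leq s_k^r$, perturbed by at most $C/w_{k+1}\leq N^{-3r^2}$.
  By Lemma~\ref{lem:model} these $N$ inequalities produce $cN^{\lfloor r/2\rfloor}$ vertices with $\|\theta\|\leq2^{r+1}$.

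  It remains to check that all further inequalities are strict for such $\theta$.
  Let $y=(\xi,1,x)$ be selected for a region $K'$ which is neither $\Lambda$ nor one of its ancestors.
  Then $x\in K'$ and $b_y\geq a_{K'}(x)$.
  Let $K$ be the last common ancestor of $K'$ and $\Lambda$, say of level $k$, so that $\Lambda\subseteq K_i$ and $K'\subseteq K_j$ with $j\neq i$.
  The definition of $K_j$ and \eqref{eq:tail} yield
  \[
    b_y-a_\Lambda(x) \ \geq \ w_k^6\,n^{-3}-Cw_k^2 \ \geq \ cw_k^3 \enspace .
  \]
  On the other hand, $\|\xi\|\leq Cw_k$, and so $\langle\xi,\theta\rangle-\psi_\theta(x)\leq Cw_k$ by \eqref{eq:psi}.
  As $w_k\geq\exp(\sqrt{\log m})$, the inequality is strict.
\end{proof}

The vertices obtained from different good leaves are distinct.
Therefore, with high probability,
\[
  M(Y) \ \geq \ cmN^{\lfloor r/2\rfloor} \ \geq \ cm(\log\log m)^\omega \enspace ,
\]
which completes the proof of Theorem~\ref{thm:main}.

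\section{Conclusion and Outlook}

Random polytope descriptors have few vertices because their directions are random; no property of the data is required.
A single set of directions may even be published and reused for all future data.
The price is a power of $\log\log m$, which is unavoidable for $d\geq5$.
These statements are asymptotic.
Our constants grow quickly with $d$, and only Theorem~\ref{thm:oblivious} gives an explicit one.

In even dimension we have determined the exponent, but not the exact order.
We expect that the factor $(\log\log\log m)^3$ can be removed.
For $d=4$ this would mean that all regular triangulations of a random point set in $\RR^3$ have linear size.
Our upper bound relies on the convexity of the support function.
So it also leaves open whether non-regular triangulations of random points can exceed \eqref{eq:order}.

\begin{thebibliography}{99}

\bibitem{AFHHU} O.~Aichholzer, R.~Fabila-Monroy, T.~Hackl, C.~Huemer, and J.~Urrutia, \emph{Empty monochromatic simplices}, arXiv:1210.7043.

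\bibitem{BL} I.~B\'ar\'any and D.~G. Larman, \emph{Convex bodies, economic cap coverings, random polytopes}, Mathematika \textbf{35} (1988), 274--291.

\bibitem{Brass} P.~Brass, \emph{On the size of higher-dimensional triangulations}, Combinatorial and Computational Geometry, MSRI Publications, vol.~52, 2005.

\bibitem{BMT} C.~Buchta, J.~M\"uller, and R.~F. Tichy, \emph{Stochastical approximation of convex bodies}, Math. Ann. \textbf{271} (1985), 225--235.

\bibitem{CG} L.~A. Caffarelli and C.~E. Guti\'errez, \emph{Real analysis related to the Monge--Amp\`ere equation}, Trans. Amer. Math. Soc. \textbf{348} (1996), 1075--1092.

\bibitem{CS} K.~L. Clarkson and P.~W. Shor, \emph{Applications of random sampling in computational geometry, II}, Discrete Comput. Geom. \textbf{4} (1989), 387--421.

\bibitem{CGGK} J.~T. Cox, A.~Gandolfi, P.~S. Griffin, and H.~Kesten, \emph{Greedy lattice animals I: Upper bounds}, Ann. Appl. Probab. \textbf{3} (1993), 1151--1169.

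\bibitem{Dwyer} R.~A. Dwyer, \emph{Higher-dimensional Voronoi diagrams in linear expected time}, Discrete Comput. Geom. \textbf{6} (1991), 343--367.

\bibitem{EPW} H.~Edelsbrunner, F.~P. Preparata, and D.~B. West, \emph{Tetrahedrizing point sets in three dimensions}, J. Symbolic Comput. \textbf{10} (1990), 335--347.

\bibitem{Erickson} J.~Erickson, \emph{Dense point sets have sparse Delaunay triangulations}, arXiv:cs/0110030.

\bibitem{JKR} M.~Joswig, M.~Kaluba, and L.~Ruff, \emph{Random polytope descriptors}, arXiv:2009.13987.

\bibitem{McDiarmid} C.~McDiarmid, \emph{On the method of bounded differences}, Surveys in Combinatorics, Cambridge University Press, 1989, pp.~148--188.

\bibitem{McMullen} P.~McMullen, \emph{The maximum numbers of faces of a convex polytope}, Mathematika \textbf{17} (1970), 179--184.

\bibitem{Newman} A.~Newman, \emph{Doubly random polytopes}, arXiv:2006.07000.

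\bibitem{Schneider} R.~Schneider, \emph{Convex bodies: the Brunn--Minkowski theory}, second ed., Cambridge University Press, 2014.

\bibitem{Seidel} R.~Seidel, \emph{The upper bound theorem for polytopes: an easy proof of its asymptotic version}, Comput. Geom. \textbf{5} (1995), 115--116.

\bibitem{Wendel} J.~G. Wendel, \emph{A problem in geometric probability}, Math. Scand. \textbf{11} (1962), 109--111.

\bibitem{Ziegler} G.~M. Ziegler, \emph{Lectures on polytopes}, Springer, 1995.

\end{thebibliography}

\end{document}
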